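# The Price of the Fast Agnostic Rate in Swap-Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $k$ hypotheses and a smooth, strongly proper loss such as the Brier loss, ordinary agnostic learning from $m$ samples has excess risk $O(\log k/m)$. Okoroafor (2026) showed that swap-agnostic learning has excess risk $\widetilde O((\log k/m)^{2/3})$. We prove that in general no learner has both guarantees, and we determine the tradeoff between them.

Among learners that keep the ordinary rate, the optimal swap-agnostic excess risk is $\Theta(k^{1/3}m^{-2/3})$ when $k\le m^{0.49}$ and $\Theta(\sqrt{\log k/m})$ when $k\ge m^{0.51}$. Keeping the ordinary rate thus turns a logarithmic dependence on the class size into a polynomial one. We find the whole tradeoff curve up to constant factors, except near $k=\sqrt m$, where a factor of at most $\log^3m$ remains.

The online tradeoff is different: regret $O(\log k)$ forces swap regret $\Omega(\sqrt{T\log k})$, even for three hypotheses. Our matching offline learner therefore uses a new mechanism. It turns swap violations that are too weak to learn into small reductions in risk, and spends those reductions on coarsening its predictions.

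## 1 Introduction

Let $\mathcal H$ be a class of $k$ probability forecasters. In ordinary agnostic learning, a predictor $\hat p$ trained on $m$ examples is judged by

$$
\operatorname{Agn}_{\mathcal D}=\max_{h\in\mathcal H}\mathbb E_{\mathcal D}\big[\ell(p,Y)-\ell(h(X),Y)\big],\qquad p\sim\hat p(X).
$$

For the Brier loss, the optimal expected value of this quantity is of order $\log k/m$ (Tsybakov, 2003; Juditsky et al., 2008).

In swap-agnostic learning (Gopalan et al., 2023), the comparator reads the prediction before it selects a hypothesis:

$$
\operatorname{SwapAgn}_{\mathcal D}=\max_{\phi:[0,1]\to\mathcal H}\mathbb E_{\mathcal D}\big[\ell(p,Y)-\ell(\phi(p)(X),Y)\big].
$$

Okoroafor (2026) bounds this by $\widetilde O((\log k/m)^{2/3})$ for every Lipschitz proper loss. Constant swap rules are allowed, so the same bound applies to $\operatorname{Agn}_{\mathcal D}$. It is, however, polynomially worse than the classical rate. The loss comes from rounding predictions to a grid, and one might hope that a better algorithm would avoid it. A user who already has an accurate model would like to add the swap guarantee without giving up accuracy.

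**Question 1 (Both rates at once).** Can one learner attain both the ordinary rate and the swap-agnostic rate? If not, what is the best swap-agnostic rate compatible with the ordinary one?

The known offline guarantee is obtained by converting an online guarantee, and the two have the same rate per example. This suggests a second question.

**Question 2 (Online versus offline).** Is the tradeoff between the two benchmarks the same online and offline?

Both answers are negative. Online, the two benchmarks conflict already for three hypotheses. Offline, they are compatible for classes of constant size, and the conflict grows like $k^{1/3}$ until $k$ reaches about $\sqrt m$.

### 1.1 Contributions

Our results hold for every proper loss whose curvature is bounded above and away from zero. All guarantees are in expectation.

**The offline frontier.** Suppose the ordinary excess risk must be at most $\varepsilon$, where $\log k/m\lesssim\varepsilon\le(\log k/m)^{2/3}$. We prove that the swap-agnostic excess risk is then at least a constant times

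$$
\frac Mm\log\frac{ekm}{M^3},\qquad M=\min\{\varepsilon^{-1/2},(km)^{1/3}\},
$$

and we give a matching learner (Theorem 3.1). The bounds agree up to constants unless $k=m^{1/2+o(1)}$, and they always agree up to $O(\log^3m)$.

**How far the known guarantee can be improved.** Start from the bound $(\log k/m)^{2/3}$ on both benchmarks. Over a polynomial range of $b$, dividing the ordinary excess risk by $b^2$ multiplies the swap-agnostic excess risk by $\Omega(b)$ (Corollary 3.4). So for large classes, the guarantee of Okoroafor (2026) cannot be improved even on the weaker benchmark without damaging the stronger one.

**A separation from the online setting.** With ordinary regret $R$, the optimal swap regret is $\Theta(\sqrt{T/R}\,\log k)$ (Theorem 4.1). The table gives the optimal swap rates of learners that keep the ordinary rate, for $3\le k\le e^{cm}$ and $T=m$.

| Class size | Offline | Online, per round |
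|---|---|---|
| $k=O(1)$ | $\Theta(m^{-2/3})$ | $\Theta(m^{-1/2})$ |
| $k\le m^{0.49}$ | $\Theta(k^{1/3}m^{-2/3})$ | $\Theta(\sqrt{\log k/m})$ |
| $k\ge m^{0.51}$ | $\Theta(\sqrt{\log k/m})$ | $\Theta(\sqrt{\log k/m})$ |

### 1.2 Technical overview

A learner has two defenses against a swap comparator. It can learn what the comparator knows, or it can blur its predictions so that the comparator cannot use that knowledge. Our lower bound blocks both.

Split the domain into $N$ cells whose baseline probabilities are about $1/N$ apart. In each cell, let the truth be a randomly chosen hypothesis that beats the baseline by about $1/m$. A comparator that can identify the cell from the prediction gains $N/m$ in total. The learner's posterior is spread over $\Omega(k)$ hypotheses, so it can gain only about $N/(km)$ over the baseline. Blurring adjacent cells costs $1/N^2$. Hence the learner cannot afford to blur when

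$$
\frac1{N^2}\gg\varepsilon+\frac N{km}.
$$

The largest such $N$ is of order $M$.

The upper bound shows that this is the only obstruction. Start with an accurate predictor on a fine grid of size $N$, and suppose its swap-agnostic excess risk is $a$. Its residual then has a component of squared norm about $a$ in a space of dimension $Nk$. This component may be far too small to estimate. A heavily shrunken estimate of it nevertheless reduces the expected risk by about $a^2m/(Nk)$. If $a\gtrsim k^{1/3}m^{-2/3}$ and $N\ge(km)^{1/3}$, the reduction pays for halving the grid. We repeat this until the predictor passes a test or the grid is coarse.

The main difficulty is that the relevant norm depends on the unknown distribution, and hypotheses may disagree on sets too rare to observe. We estimate the norm after softly removing outliers, and we send the outliers to a separate coarse learner. A screening step removes the remaining factors of $\log k$.

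### 1.3 Relation to prior work

The closest work is Okoroafor (2026), which improves the rates of Garg et al. (2024) and Luo et al. (2025). For smooth losses it proves an online $\Omega(T^{1/3})$ lower bound with three hypotheses. It does not study a separate constraint on ordinary risk. Our Lemma 4.2 is a small variant of its algorithm and its online-to-batch conversion.

Tradeoffs between regret and *calibration* have been studied online by Okoroafor et al. (2024), Chen et al. (2026), and Hu et al. (2026). Chen et al. combine logarithmic Brier regret with squared calibration error $\widetilde O(\sqrt T)$. Hu et al. show that calibration error $\varepsilon$ and excess loss $\varepsilon^2$ take $\Theta(\varepsilon^{-3})$ rounds. Our online lower bound adapts their argument, which builds on Collina et al. (2026). The idea that accuracy forces a prediction to reveal its cell also comes from these two papers. The offline frontier is our main contribution. We know of no earlier lower bound polynomial in $k$ for this problem, and of no earlier learner attaining both rates for constant $k$.

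The offline learner uses several existing ideas. Its audit-and-correct loop follows Hébert-Johnson et al. (2018). Quadratic statistics that detect signals too weak to estimate are classical (Ingster and Suslina, 2003), and have been used for calibration testing (Lee et al., 2023) and for estimating learnability (Kong and Valiant, 2018). Our whitening lemma combines outlier removal (Dunagan and Vempala, 2004), a scatter estimator in the style of Maronna (1976), and the contraction argument for Lewis weights (Cohen and Peng, 2015). The screening lemma is a batch analogue of quantile regret bounds (Chaudhuri et al., 2009).

## 2 Preliminaries

### 2.1 The two benchmarks

Labels are binary, hypotheses map $\mathcal X$ to $[0,1]$, and $k\ge3$. Logarithms are natural, and $\Gamma_N=\{0,1/N,\dots,1\}$.

A predictor is a randomized map from $\mathcal X$ to a finite subset of $[0,1]$. That subset may depend on the training sample. We write $\mathbb E_{\mathcal D}$ for expectation over a fresh example and the predictor's coins, and we call $\mathbb E_{\mathcal D}\,\ell(p,Y)$ the predictor's *risk*. A plain $\mathbb E$ also averages over training.

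Let $\sigma^*(m,k,\varepsilon)$ be the infimum of the numbers $\sigma$ with the following property. Every class of at most $k$ hypotheses has an $m$-sample learner such that

$$
\mathbb E\operatorname{Agn}_{\mathcal D}\le\varepsilon\quad\text{and}\quad\mathbb E\operatorname{SwapAgn}_{\mathcal D}\le\sigma\qquad\text{for all }\mathcal D.
$$

Online, the learner sees $x_t$, draws $p_t$, and then sees $y_t$. The label may depend on the past but not on the fresh draw $p_t$. We set

$$
\operatorname{SwapReg}_T=\max_\phi\sum_{t=1}^T\big[\ell(p_t,y_t)-\ell(\phi(p_t)(x_t),y_t)\big],
$$

and $\operatorname{Reg}_T$ is the same maximum over constant rules.

### 2.2 Proper losses with bounded curvature

We fix a proper loss

$$
\ell(p,y)=-F(p)-(y-p)F'(p),\qquad F\in C^2[0,1],\qquad 0<\alpha\le F''\le1.
$$

The upper bound $1$ is a normalization. The half-Brier loss $(p-y)^2/2$ has $\alpha=1$. Constants $c,C>0$ depend only on $\alpha$ and may change between occurrences. Define

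$$
u(p,q)=F'(q)-F'(p),\qquad D(p,q)=F(p)-F(q)-F'(q)(p-q).
$$

For $v\in\mathbb R$, let $p\oplus v$ be the point $q\in[0,1]$ at which $F'(q)$ is closest to $F'(p)+v$.

**Lemma 2.1 (Loss geometry).** Let $p,q,\mu\in[0,1]$ and $y\in\{0,1\}$.

1. $\ell(p,y)-\ell(q,y)=(y-p)u(p,q)-D(p,q)$, and $\mathbb E_{Y\sim\operatorname{Ber}(\mu)}\ell(q,Y)=D(\mu,q)-F(\mu)$.
2. $\frac\alpha2(p-q)^2\le D(p,q)\le\frac12(p-q)^2$ and $\frac12u(p,q)^2\le D(p,q)\le\frac1{2\alpha}u(p,q)^2$. Both $|u(p,q)|$ and $|\ell(p,y)-\ell(q,y)|$ are at most $1$.
3. $\ell(p,y)-\ell(p\oplus v,y)\ge(y-p)v-v^2/(2\alpha)$ for every $v\in\mathbb R$.
4. A prediction can be randomly rounded to $\Gamma_N$ so that, for both labels, its expected loss increases by at most $1/(2N^2)$.

*Proof.* Part 1 is algebra. Part 2 follows from $D(p,q)=\int_q^p(F'(z)-F'(q))\,dz$, the bounds on $F''$, and $\partial_q\ell(q,y)=(q-y)F''(q)$.

For part 3, extend $F$ to $\mathbb R$ with $\alpha\le F''\le1$ and solve $F'(q)=F'(p)+v$. The identity and the bound $D\le u^2/(2\alpha)$ give the inequality for this $q$. By the derivative formula, clipping $q$ to $[0,1]$ cannot increase its loss.

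For part 4, round $p$ to a neighboring grid point $q$, with probabilities chosen so that $\mathbb E\,u(p,q)=0$. The expected increase is $\mathbb E D(p,q)\le1/(2N^2)$. ∎

## 3 The Offline Frontier

This section states the main theorem and proves its lower bound. The upper bound is completed in Section 5.

### 3.1 The main theorem

For $\log k/m\le\varepsilon\le\bar\varepsilon:=(\log k/m)^{2/3}$, put

$$
M=\min\{\varepsilon^{-1/2},(km)^{1/3}\},\qquad\tau=\log\frac{ekm}{M^3}.
$$

In this range $\log k\le m$ and $M^3\ge m/\log k$. Therefore

$$
1\le M\le\sqrt{m/\log k},\qquad1\le\tau\le\log(ek\log k)\le3\log k.\tag{1}
$$

**Theorem 3.1 (Offline frontier).** There is a constant $C_0$ such that, whenever $C_0\log k/m\le\varepsilon\le\bar\varepsilon$,

$$
c\,\frac{M\tau}m\le\sigma^*(m,k,\varepsilon)\le C\,\frac{M\tau}m\log^3m.
$$

If $\kappa\in(0,1/2)$ and either $k\le m^{1/2-\kappa}$ or $k\ge m^{1/2+\kappa}$, then $\log^3m$ can be replaced by a constant depending only on $\kappa$.

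### 3.2 Lower bound

**Theorem 3.2 (Offline lower bound).** Let $\log k/m\le\varepsilon\le\bar\varepsilon$. There are a class of $k$ hypotheses on a finite domain and a finite family of distributions with the following property. Every learner with $\mathbb E\operatorname{Agn}_{\mathcal D}\le\varepsilon$ on the whole family has $\mathbb E\operatorname{SwapAgn}_{\mathcal D}\ge cM\tau/m$ on some member.

**The construction.** Set

$$
K=k-1,\qquad c_0=\frac\alpha{200},\qquad N=\lceil c_0M\rceil,\qquad\chi=\frac\tau{24},\qquad s=\sqrt{\frac{\chi N}{19m}}.
$$

Either $N=1$ or $N\le2c_0M$. By (1), $s^2\le N\log k/(152m)\le1/64$.

Let $X=(I,Z)$ be uniform on $[N]\times\{-1,1\}^K$, and put $q_i=1/4+i/(2N)$. The hypotheses are

$$
h_0(i,z)=q_i,\qquad h_j(i,z)=q_i+sz_j\quad(j\in[K]).
$$

They take values in $[1/8,7/8]$. For $J\in[K]^N$, the distribution $\mathcal D_J$ has conditional label mean $\eta(i,z)=h_{J_i}(i,z)$.

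Draw $J$ uniformly, and then draw the training sample $\mathcal S$ from $\mathcal D_J$. Define the posterior and its mean by

$$
w_{ij}=\Pr(J_i=j\mid\mathcal S),\qquad\bar\eta(i,z)=q_i+s\sum_jw_{ij}z_j.
$$

By symmetry, $\rho=\mathbb E\sum_jw_{ij}^2$ does not depend on $i$. It measures the fraction of the signal that the learner can recover.

**Lemma 3.3 (The posterior stays diffuse).** $\rho\le e^\chi/K\le3/4$.

*Proof.* Fix $i$, and let $L_j$ be the likelihood under $h_j$ of the labels observed in cell $i$. The prior and the likelihood both factor over cells, so $w_{ij}=L_j/\sum_{j'}L_{j'}$. By the definition of the posterior and by symmetry,

$$
\rho=\mathbb E\,w_{i,J_i}=\mathbb E[w_{i1}\mid J_i=1].
$$

The inequality between arithmetic and harmonic means gives $w_{i1}\le K^{-2}\sum_jL_1/L_j$.

Condition on any $J$ with $J_i=1$. The ratio $L_1/L_j$ is then a product of $m$ independent factors. An example outside cell $i$ contributes $1$. An example at a point $x$ of cell $i$ contributes a factor with conditional mean

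$$
1+\frac{(h_1(x)-h_j(x))^2}{h_j(x)(1-h_j(x))}.
$$

The denominator is at least $7/64$, and the numerator averages to at most $2s^2$. Hence

$$
\mathbb E[L_1/L_j\mid J_i=1]\le(1+19s^2/N)^m\le e^\chi,
$$

which gives $\rho\le e^\chi/K$. Finally, $e^\chi\le k^{1/8}\le K^{1/4}$ and $K\ge2$. ∎

*Proof of Theorem 3.2.* Expectations below include $J$, $\mathcal S$, a fresh example $(X,Y)$, and the learner's prediction $p$. Given $(\mathcal S,X)$, the prediction is independent of $J$. Thus $\mathbb E[\eta\mid\mathcal S,X,p]=\bar\eta$. The coordinates of $Z$ are orthonormal, so

$$
\mathbb E(\bar\eta-q_I)^2=s^2\rho,\qquad\mathbb E(\eta-p)^2\ge\mathbb E(\eta-\bar\eta)^2=s^2(1-\rho)\ge\frac{s^2}4.\tag{2}
$$

*The prediction reveals the cell.* Comparing the learner with $h_0$ and using Lemma 2.1 gives

$$
\varepsilon\ge\mathbb ED(\bar\eta,p)-\mathbb ED(\bar\eta,q_I)\ge\frac\alpha2\mathbb E(p-\bar\eta)^2-\frac{s^2\rho}2.
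$$

Together with (2), this yields $\mathbb E(p-q_I)^2\le4(\varepsilon+s^2\rho)/\alpha$.

Let $\iota(p)$ be the index of the $q_i$ nearest to $p$. If $\iota(p)\ne I$, then $|p-q_I|\ge1/(4N)$. By Markov's inequality,

$$
\Pr(\iota(p)\ne I)\le\frac{64}\alpha\big(N^2\varepsilon+N^2s^2\rho\big).
$$

If $N=1$, this probability is zero. Otherwise $N\le2c_0M$, and so $N^2\varepsilon\le4c_0^2$. Lemma 3.3 and the bound $\chi e^\chi\le e^\tau=ekm/M^3$ give

$$
N^2s^2\rho\le\frac{N^3\chi e^\chi}{19mK}\le8c_0^3\,\frac{ek}{19K}\le8c_0^3.
$$

In both cases $\Pr(\iota(p)\ne I)\le\alpha/32$.

*The comparator uses the cell.* Under $\mathcal D_J$, take the swap rule $\phi(p)=h_{J_{\iota(p)}}$. Its prediction equals $\eta(X)$ when $\iota(p)=I$, and it is always within $2s$ of $\eta(X)$. Therefore

$$
\begin{aligned}
\mathbb E\operatorname{SwapAgn}_{\mathcal D_J}
&\ge\mathbb ED(\eta,p)-\mathbb ED(\eta,\phi(p)(X))\\
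&\ge\frac{\alpha s^2}8-2s^2\Pr(\iota(p)\ne I)\ \ge\ \frac{\alpha s^2}{16}\ \ge\ c\,\frac{M\tau}m.
\end{aligned}
$$

Some value of $J$ attains at least this average. ∎

**Corollary 3.4 (No free improvement).** Let $1\le b\le\min\{k,m/\log k\}^{1/6}$. Then $\sigma^*(m,k,\bar\varepsilon/b^2)\ge cb\bar\varepsilon$.

*Proof.* The value $\varepsilon=\bar\varepsilon/b^2$ is in the range of Theorem 3.2. Also $\varepsilon^{-3/2}=b^3m/\log k\le\sqrt k\,m$. Hence $M=b(m/\log k)^{1/3}$ and $\tau\ge\frac12\log k$. ∎

Since $\operatorname{Agn}\le\operatorname{SwapAgn}$, the case $b=1$ also shows that $\bar\varepsilon$ is the optimal swap-agnostic rate without any constraint.

**Remark 3.5 (Logarithmic loss).** Theorem 3.2 needs the curvature bounds only on $[1/8,7/8]$. Clipping $p$ to this interval preserves $\iota(p)$ and does not increase $D(\mu,p)$ for $\mu$ in the interval. The squared distances in the proof may therefore be taken to the clipped prediction. After rescaling, the lower bound covers the logarithmic loss.

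## 4 The Online Frontier

This section determines the online tradeoff. It also supplies the basic learner that Section 5 uses as a subroutine.

**Theorem 4.1 (Online frontier).** Let $2\log(2k)\le R\le T^{1/3}(\log k)^{2/3}$. Every class of $k$ hypotheses has a learner with

$$
\mathbb E\operatorname{Reg}_T\le R,\qquad\mathbb E\operatorname{SwapReg}_T\le C\sqrt{T/R}\,\log k.
$$

Conversely, for some class of at most $k$ hypotheses, $\mathbb E\operatorname{Reg}_T\le R$ implies $\mathbb E\operatorname{SwapReg}_T\ge c\sqrt{T/R}\,\log k$. This holds even for i.i.d. examples from a known distribution.

### 4.1 A basic learner

Fix a grid $\Gamma_N$, a second nonempty finite class $\mathcal H_0$, and a flag $A:\mathcal X\to\{0,1\}$ that marks the examples that count. Let $\Phi_0$ consist of the constant swap rules with values in $\mathcal H_0$, and let $\Phi_1=\mathcal H^{\Gamma_N}$. Note that $\log(2|\Phi_1|)\le3N\log k$. Write

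$$
\operatorname{reg}_\phi(x,p,y)=A(x)\big[\ell(p,y)-\ell(\phi(p)(x),y)\big].
$$

**Lemma 4.2 (Two comparator classes).** There are learners predicting in $\Gamma_N$ with the following guarantees, each holding for $j=0$ and $j=1$ simultaneously.

(a) Online,

$$
\mathbb E\max_{\phi\in\Phi_j}\sum_{t=1}^T\operatorname{reg}_\phi(x_t,p_t,y_t)\le\log(2|\Phi_j|)+\frac{\mathbb E\sum_tA(x_t)}{2N^2}.
$$

(b) From $n$ i.i.d. examples,

$$
\mathbb E\max_{\phi\in\Phi_j}\mathbb E_{\mathcal D}\operatorname{reg}_\phi(X,p,Y)\le\frac{9\log(2|\Phi_j|)}n+\frac{\Pr_{\mathcal D}(A=1)}{2N^2}.
$$

*Proof.* Put $g_\phi=u(p,\phi(p)(x))$ and $\xi_\phi=A(x)[(y-p)g_\phi-g_\phi^2/4]$. By Lemma 2.1,

$$
\operatorname{reg}_\phi\le\xi_\phi-Ag_\phi^2/4.\tag{3}
$$

On the disjoint union of $\Phi_0$ and $\Phi_1$, give each $\phi\in\Phi_j$ initial weight $1/(2|\Phi_j|)$. After round $t$, multiply its weight by $e^{\xi_{\phi,t}}$.

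Suppose $A(x)=1$ and $y\sim\operatorname{Ber}(\mu)$, and let $p$ be the grid point nearest to $\mu$. Hoeffding's lemma gives, for every $\phi$,

$$
\mathbb Ee^{\xi_\phi}\le e^{(\mu-p)g_\phi-g_\phi^2/8}\le e^{2(\mu-p)^2}\le e^{1/(2N^2)}.
$$

By the minimax theorem for finite games, some distribution on $\Gamma_N$ makes the expected growth factor of the total weight at most $e^{A(x)/(2N^2)}$ for both labels. The learner plays this distribution. By Jensen's inequality, the expected logarithm of the final total weight is at most $\mathbb E\sum_tA(x_t)/(2N^2)$. Every individual weight is at most the total. So the bound in (a) holds with $\xi_\phi$ in place of $\operatorname{reg}_\phi$, and (3) gives (a).

For (b), run this learner on the sample and predict with its rule from a uniformly random round. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. We have $\xi_\phi^2\le2Ag_\phi^2$, and $e^z\le1+z+z^2$ for $|z|\le1$. With (3), these give

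$$
\mathbb E_{t-1}e^{-\xi_{\phi,t}/8}\le\exp\Big(-\tfrac18\mathbb E_{t-1}\big[\xi_{\phi,t}-A(x_t)g_{\phi,t}^2/4\big]\Big)\le\exp\Big(-\tfrac18\mathbb E_{t-1}\operatorname{reg}_{\phi,t}\Big).
$$

Thus $Q_\phi=\sum_t(\mathbb E_{t-1}\operatorname{reg}_{\phi,t}-\xi_{\phi,t})$ satisfies $\mathbb Ee^{Q_\phi/8}\le1$. It follows that $\mathbb E\max_{\Phi_j}Q_\phi\le8\log|\Phi_j|$. Add the bound on $\mathbb E\max_{\Phi_j}\sum_t\xi_{\phi,t}$ and divide by $n$. ∎

Taking $A\equiv1$, $\mathcal H_0=\mathcal H$, and $N=\lceil\sqrt{T/R}\rceil$ proves the upper bound of Theorem 4.1. Taking $N=\lceil\varepsilon^{-1/2}\rceil$ in part (b) shows that, in the range of Theorem 3.1 with $C_0\ge36$,

$$
\sigma^*(m,k,\varepsilon)\le\frac{C\log k}{m\sqrt\varepsilon}.\tag{4}
$$

### 4.2 Lower bound

*Proof of the lower bound in Theorem 4.1.* Let $d=\lfloor\log_2(k-1)\rfloor\ge\frac12\log_2k$ and $N=\lceil c_0\sqrt{T/R}\rceil$. Define $c_0$, $q_i$, and $\iota$ as in Section 3.2. Since $d\le R\le T$ and $N\le\sqrt{T/R}$, we have $Nd\le T$.

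Draw $x_t=(I_t,J_t)$ uniformly from $[N]\times[d]$, and draw $Y_t\sim\operatorname{Ber}(q_{I_t})$. With $s=\frac\alpha{14}\sqrt{Nd/T}$, the hypotheses are

$$
h_0(i,j)=q_i,\qquad h_z(i,j)=q_i\oplus sz_j\quad(z\in\{-1,1\}^d).
$$

The expected regret to $h_0$ equals $\sum_t\mathbb ED(q_{I_t},p_t)$, so it lies in $[0,R]$. If $N\ge2$, Markov's inequality gives

$$
\mathbb E\#\{t:\iota(p_t)\ne I_t\}\le32N^2R/\alpha\le T/98.
$$

If $N=1$, the count is zero. Define

$$
U_{ij}=\sum_{t:I_t=i,\ J_t=j}(Y_t-q_{I_t}),\qquad U'_{ij}=\sum_{t:\iota(p_t)=i,\ J_t=j}(Y_t-q_{I_t}).
$$

Each $U_{ij}-U'_{ij}$ is a sum of martingale differences. A round contributes only if $\iota(p_t)\ne I_t$. It then contributes to two pairs $(i,j)$, with conditional variance at most $1/4$ each. Hence $\sum_{ij}\mathbb E(U_{ij}-U'_{ij})^2\le T/196$. By Cauchy–Schwarz, $\sum_{ij}\mathbb E|U_{ij}-U'_{ij}|\le\sqrt{NdT}/14$.

Each $U_{ij}$ is a sum of $T$ independent centered variables in $[-1,1]$, and its variance satisfies $v\ge3T/(16Nd)\ge3/16$. Thus $\mathbb EU_{ij}^4\le3v^2+v\le9v^2$. Hölder's inequality gives

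$$
\mathbb E|U_{ij}|\ge\frac{\sqrt v}3\ge\frac17\sqrt{\frac T{Nd}}.
$$

Consequently $\sum_{ij}\mathbb E|U'_{ij}|\ge\sqrt{NdT}/14$.

When $\iota(p)=i$, let the comparator use $h_z$ with $z_j$ equal to the sign of $U'_{ij}$. The expected regret to $h_0$ is nonnegative, so Lemma 2.1(3) gives

$$
\mathbb E\operatorname{SwapReg}_T\ge\frac{s\sqrt{NdT}}{14}-\frac{Ts^2}{2\alpha}=\frac{\alpha Nd}{392}\ge c\sqrt{T/R}\,\log k.\qquad∎
$$

## 5 A Matching Offline Learner

Theorem 4.1 shows that converting a worst-case online regret bound cannot improve on (4). The next theorem does improve on it.

**Theorem 5.1 (Offline learner).** Let $\log k/m\le\varepsilon\le\bar\varepsilon$, $k\le\sqrt m$, and $M^3\ge\sqrt k\,m$. Put

$$
S=M\tau+\sqrt k\,m^{1/4}\log^3m.
$$

Every class of at most $k$ hypotheses has a learner with $\mathbb E\operatorname{Agn}_{\mathcal D}\le C\varepsilon$ and $\mathbb E\operatorname{SwapAgn}_{\mathcal D}\le CS/m$ for every $\mathcal D$.

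Section 5.1 proves the whitening lemma, Section 5.2 uses it to audit a predictor, and Section 5.3 gives the algorithm. Loss differences are at most $1$, so we may assume that $m$ exceeds a large constant. By repeating hypotheses, we may also treat $\mathcal H$ as a list of length exactly $k$.

### 5.1 Whitening without distributional assumptions

We use the following form of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose $W_1,\dots,W_n$ are independent positive semidefinite $d\times d$ matrices with $\|W_t\|\le b$ and $\sum_t\mathbb EW_t=I$. Then, for $0<\delta<1$,

$$
\Pr\Big(\Big\|\sum_tW_t-I\Big\|>\delta\Big)\le2d\,e^{-\delta^2/(3b)}.\tag{5}
$$

**Lemma 5.2 (Soft whitening).** Let $G\in\mathbb R^d$ have an unknown law $P$, with $\|G\|^2\le m$ and $d\le m^2$. Let $\Lambda=3\log m$ and $n\ge96\Lambda^3$. From $n$ independent copies of $G$, one can construct a positive definite matrix $\widehat\Sigma$ and a function $w:\mathbb R^d\to(0,1]$ such that, with probability at least $1-m^{-2}$,

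$$
e^{-2}\widehat\Sigma\preceq m^{-2}I+\mathbb E_P[w(G)GG^\top]\preceq e^2\widehat\Sigma,\qquad P(w(G)<1)\le\frac{Cd\log^3m}n.\tag{6}
$$

*Proof.* Put $L=n/(96\Lambda^3)\ge1$. For $\Sigma\succeq m^{-2}I$, define

$$
\operatorname{lev}_\Sigma(v)=v^\top\Sigma^{-1}v,\qquad w_\Sigma(v)=\max\{1,\operatorname{lev}_\Sigma(v)/L\}^{-(1-1/\Lambda)}.
$$

On the ball $\|v\|^2\le m$ we have $\operatorname{lev}_\Sigma\le m^3=e^\Lambda$. Hence

$$
\min\{\operatorname{lev}_\Sigma,L\}\le w_\Sigma\operatorname{lev}_\Sigma\le eL.\tag{7}
$$

For a law $Q$ on this ball, let $\Psi_Q(\Sigma)=m^{-2}I+\mathbb E_Q[w_\Sigma(G)GG^\top]$. The set $\{\Sigma\succeq m^{-2}I\}$ is complete in the Thompson metric

$$
\operatorname{dist}(\Sigma,\Sigma')=\min\{z\ge0:e^{-z}\Sigma\preceq\Sigma'\preceq e^z\Sigma\},
$$

and $\Psi_Q$ maps it into itself. Two matrices at distance $z$ have leverages within a factor $e^z$, and therefore weights within a factor $e^{(1-1/\Lambda)z}$. So $\Psi_Q$ is a $(1-1/\Lambda)$-contraction and has a unique fixed point.

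Let $\Sigma_*$ be the fixed point for $P$. Let $\widehat\Sigma$ be the fixed point for the empirical law $\widehat P$, and set $w=w_{\widehat\Sigma}$. Apply (5) to

$$
W_t=\frac1n\Sigma_*^{-1/2}\big(m^{-2}I+w_{\Sigma_*}(G_t)G_tG_t^\top\big)\Sigma_*^{-1/2}.
$$

The means sum to $I$, and (7) gives $\|W_t\|\le(1+eL)/n\le4L/n$. With $\delta=1/(2\Lambda)$, the failure probability is at most $2de^{-2\Lambda}\le m^{-2}$. Outside the failure event, $\operatorname{dist}(\Psi_{\widehat P}(\Sigma_*),\Sigma_*)\le1/\Lambda$. Therefore

$$
\operatorname{dist}(\widehat\Sigma,\Sigma_*)\le(1-1/\Lambda)\operatorname{dist}(\widehat\Sigma,\Sigma_*)+1/\Lambda,
$$

which gives $\operatorname{dist}(\widehat\Sigma,\Sigma_*)\le1$. By contraction, $\Psi_P(\widehat\Sigma)$ is also within distance $1$ of $\Sigma_*$. This proves the first claim.

If $w(G)<1$, then $\operatorname{lev}_{\Sigma_*}(G)>L/e$, so (7) gives $w_{\Sigma_*}(G)\operatorname{lev}_{\Sigma_*}(G)\ge L/e$. The mean of this product is $\operatorname{tr}\big(\Sigma_*^{-1}(\Sigma_*-m^{-2}I)\big)\le d$. By Markov's inequality, $P(w(G)<1)\le ed/L$. ∎

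### 5.2 Auditing a predictor

Fix a predictor $p$ on $\Gamma_N$ with $N\le2\sqrt m$. Each step below uses fresh examples, on which the learner simulates $p$ with fresh coins.

**Flagging outliers.** Define $G\in\mathbb R^{\Gamma_N\times\mathcal H}$ by

$$
G_{\gamma,h}=\mathbf 1\{p=\gamma\}\,u(p,h(X)).
$$

Then $\|G\|^2\le k$, and the dimension is $(N+1)k\le m^2$. Apply Lemma 5.2. Attach to each example a flag $A\sim\operatorname{Ber}(1-w(G))$, drawn with a fresh coin. The bias and mass on unflagged examples are

$$
B_{\gamma,h}=\mathbb E_{\mathcal D}[(1-A)(Y-p)G_{\gamma,h}],\qquad V_{\gamma,h}=\mathbb E_{\mathcal D}[(1-A)G_{\gamma,h}^2].
$$

**Screening hypotheses.** Fix an integer $r\in[1,k]$. Give each pair $(\gamma,h)$ a score by summing

$$
\xi_{\gamma,h}=(1-A)\big[(Y-p)G_{\gamma,h}-\tfrac38G_{\gamma,h}^2\big]
$$

over $n'$ examples. Let $\mathcal H_\gamma$ consist of the $r$ hypotheses with the highest scores in bucket $\gamma$. The screening error is

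$$
\Delta=\sum_\gamma\Big(\max_{h\in\mathcal H}\big(B_{\gamma,h}-\tfrac12V_{\gamma,h}\big)-\max_{h\in\mathcal H_\gamma}\big(B_{\gamma,h}-\tfrac14V_{\gamma,h}\big)\Big)_+.
$$

**Lemma 5.3 (Screening).** If $r=k$, then $\Delta=0$. In general, for any fixed flagging rule,

$$
\mathbb E\Delta\le\frac{32(N+1)\log(1+k/r)}{n'}.
$$

*Proof.* The first claim is immediate. For the second, fix a bucket and omit its index. Let $\hat s_h$ be the score of $h$, and let $h^*$ maximize $B_h-V_h/2$.

Since $\mathbb E\xi_h^2\le2V_h$, we have $\mathbb Ee^{\pm\xi_h/16}\le\exp\big((\pm\mathbb E\xi_h+V_h/8)/16\big)$. Hence the variables

$$
U_h=\hat s_h-n'(B_h-V_h/4),\qquad U'=n'(B_{h^*}-V_{h^*}/2)-\hat s_{h^*}
$$

satisfy $\mathbb Ee^{U_h/16}\le1$ and $\mathbb Ee^{U'/16}\le1$.

If $h^*$ is retained, the bucket contributes nothing to $\Delta$. Otherwise every retained $h$ has $\hat s_h\ge\hat s_{h^*}$. In both cases the contribution is at most $(U'_++U_+)/n'$, where $U=\min_{h\in\mathcal H_\gamma}U_h$.

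We have $e^{U/16}\le r^{-1}\sum_{h\in\mathcal H}e^{U_h/16}$. Jensen's inequality therefore gives $\mathbb EU_+\le16\log(1+k/r)$ and $\mathbb EU'_+\le16\log2$. Sum over the buckets. ∎

**Testing and correcting.** Let $\mathcal J=\{(\gamma,h):h\in\mathcal H_\gamma\}$ and $d'=|\mathcal J|=(N+1)r$. Write $G_{\mathcal J}$ and $\widehat\Sigma_{\mathcal J}$ for the corresponding subvector and principal submatrix. Define

$$
\psi=e^{-1}(1-A)(\widehat\Sigma_{\mathcal J})^{-1/2}G_{\mathcal J},\qquad\theta=\mathbb E_{\mathcal D}[(Y-p)\psi].
$$

**Lemma 5.4 (Certificate or improvement).** Condition on the flagging rule and the shortlists, and suppose that (6) holds. Let $a>0$.

1. *Certificate.* For every swap rule $\phi$,
$$
\mathbb E_{\mathcal D}\big[(1-A)(\ell(p,Y)-\ell(\phi(p)(X),Y))\big]\le e^4\|\theta\|^2+\Delta+1/m.
$$
2. *Test.* Suppose $n\ge100\log m$ and $a\ge C\sqrt{d'}\log m/n$. There is a test on $n$ examples such that, with probability at least $1-m^{-2}$, acceptance implies $\|\theta\|^2\le8a$ and rejection implies $\|\theta\|^2\ge a$.
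3. *Improvement.* There is a correction of $p$ using $n'$ examples which, if $\|\theta\|^2\ge a$, lowers the expected risk by at least $\frac\alpha4\min\{a,a^2n'/d'\}$.

*Proof.* The matrix inequalities in (6) pass to principal submatrices. Since $\mathbb E[1-A\mid G]=w(G)$, the upper inequality gives $\mathbb E_{\mathcal D}\psi\psi^\top\preceq I$. In particular, $(Y-p)\psi$ has covariance at most $I$.

*Part 1.* By Lemma 2.1, the left side is at most

$$
\sum_\gamma\max_{h\in\mathcal H}(B_{\gamma,h}-V_{\gamma,h}/2)\le\Delta+\sum_\gamma\max_{h\in\mathcal H_\gamma}(B_{\gamma,h}-V_{\gamma,h}/4).
$$

Let $v\in\{0,1\}^{\mathcal J}$ select one maximizer in each bucket on the right, and put $z=\|(\widehat\Sigma_{\mathcal J})^{1/2}v\|$. The selected biases sum to $e\,v^\top(\widehat\Sigma_{\mathcal J})^{1/2}\theta\le ez\|\theta\|$. The buckets are disjoint, so the selected masses sum to

$$
v^\top\mathbb E_{\mathcal D}[w(G)G_{\mathcal J}G_{\mathcal J}^\top]v\ge e^{-2}z^2-(N+1)/m^2.
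$$

The claim follows from $ez\|\theta\|-e^{-2}z^2/4\le e^4\|\theta\|^2$.

*Part 2.* Form $\lceil16\log m\rceil$ pairs of disjoint blocks, each of size $b\ge cn/\log m$. For each pair, take the inner product of the two block averages of $(Y-p)\psi$. This has mean $\|\theta\|^2$ and variance at most $2\|\theta\|^2/b+d'/b^2$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most

$$
2\sqrt{2\|\theta\|^2/b+d'/b^2}\le\frac{\|\theta\|^2}2+\frac{6\sqrt{d'}}b\le\frac{\|\theta\|^2}2+a.
$$

By Hoeffding's inequality, the median over pairs has this accuracy with probability at least $1-m^{-2}$. Accept if the median is at most $3a$.

*Part 3.* Let $\hat\theta$ be the average of $(Y-p)\psi$ over $n'$ examples. Replace $p$ by

$$
p\oplus\lambda\langle\hat\theta,\psi\rangle,\qquad\lambda=\frac{\alpha a}{a+d'/n'}\le\alpha.
$$

By Lemma 2.1(3), the risk falls by at least $\lambda\langle\hat\theta,\theta\rangle-\lambda^2\|\hat\theta\|^2/(2\alpha)$. Its expectation is at least

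$$
\lambda\|\theta\|^2-\frac{\lambda^2}{2\alpha}\Big(\|\theta\|^2+\frac{d'}{n'}\Big).
$$

This expression increases with $\|\theta\|^2$. At $\|\theta\|^2=a$ it equals $\alpha a^2/(2(a+d'/n'))$, which proves the claim. ∎

### 5.3 Algorithm

Let $N_*$ be the least power of two that is at least $S/\log k$. Let $N_0$ be the least power of two that is at least $\max\{\varepsilon^{-1/2},N_*\}$. Set $a=C_1S/m$, where $C_1$ is a large constant. For powers of two $N\in(N_*,N_0]$, set

$$
r_N=\min\{k,\lceil N^3/m\rceil\},\qquad\beta_N=\min\{\sqrt{N/M},M/N\},\qquad n_N=\lfloor m\beta_N/60\rfloor.
$$

**Algorithm 1 (Audit, correct, and coarsen).**

1. Apply Lemma 4.2(b) with grid $\Gamma_{N_0}$, $A\equiv1$, and $\mathcal H_0=\mathcal H$. Call the result $p$, and set $N=N_0$.
2. While $N>N_*$:
   - Construct the flag $A$. Screen with $r=r_N$ and $n'=n_N$. Run the test with threshold $a$.
   - If the test accepts, go to step 4.
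   - Otherwise correct $p$ using $n_N$ examples, round it to $\Gamma_{N/2}$ by Lemma 2.1(4), and halve $N$.
3. If no test accepted, set $A\equiv1$.
4. Treat $(X,p,A)$ as the context. Apply Lemma 4.2(b) with grid $\Gamma_{N_*}$, flag $A$, and $\mathcal H_0=\{(x,p,A)\mapsto p\}$. Call the result $q$. The output predicts $p$ when $A=0$ and $q$ when $A=1$.

Steps 1 and 4 each use $\lfloor m/5\rfloor$ examples. There are at most $\log_2m$ stages. Two further fifths of the sample therefore give every whitening step and every test $n\ge cm/\log m$ fresh examples. The last fifth covers screening and correction, because $\sum_N\beta_N\le6$.

*Proof of Theorem 5.1.* We check the parameters first, and then bound each benchmark.

**Parameter bounds.** Every stage has $N\le2\varepsilon^{-1/2}\le2\sqrt m$. Hence $\beta_N\ge1/(2\sqrt m)$ and $n_N\ge cm\beta_N$. Also $d'\le(N+1)k\le4k\sqrt m$, so the condition in Lemma 5.4(2) holds when $C_1$ is large.

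Call a stage *valid* if (6) and the conclusion of Lemma 5.4(2) both hold. Given the past, a stage is invalid with probability at most $2m^{-2}$. Since $N_*\ge\sqrt k\,m^{1/4}\log^2m$, a valid stage has

$$
\Pr\nolimits_{\mathcal D}(A=1)\le\frac{Ck\sqrt m\log^4m}m\le\frac{CN_*^2}m.\tag{8}
$$

Next, $N_*\ge M/\log k$, and the hypothesis $M^3\ge\sqrt k\,m$ gives $(M/\log k)^3\ge cm$. Therefore

$$
SN_*^2\ge cm,\qquad\min\{N,M\}^3\ge cm.\tag{9}
$$

The bound $N\le2\varepsilon^{-1/2}$ gives $\min\{km,N^3\}\le8\min\{N,M\}^3$. With (9), this yields

$$
r_N\le1+\frac{\min\{km,N^3\}}m\le\frac{C\min\{N,M\}^3}m.
$$

Considering $N\le M$ and $N\ge M$ separately shows that $M^2N\beta_N\ge\min\{N,M\}^3$. Since $d'\le2Nr_N$ and $S\ge M$, we obtain

$$
N^2a\ge cC_1,\qquad N^2\,\frac{a^2n_N}{d'}\ge cC_1^2\,\frac{M^2N\beta_N}{mr_N}\ge cC_1^2.
$$

Here $c$ does not depend on $C_1$. We choose $C_1$ so that the improvement in Lemma 5.4(3) is at least $4/N^2$. Rounding to $\Gamma_{N/2}$ costs at most $2/N^2$. So **a valid stage that rejects lowers the expected risk by at least $2/N^2$.**

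**Ordinary excess risk.** By Lemma 4.2(b), step 4 raises the expected risk by at most

$$
\frac Cm+\frac{\Pr_{\mathcal D}(A=1)}{2N_*^2}.
$$

For a constant $C_2$, this is always at most $C_2/m+1/(2N_*^2)$. By (8), it is at most $C_2/m$ after a valid acceptance.

Condition on any history that reaches the loop condition with grid size $N$. We claim that the expected risk of the output exceeds the current risk by at most

$$
\frac{C_2}m+\frac1{2N^2}+\frac2{m^2}\log_2\frac N{N_*}.\tag{10}
$$

The claim holds for $N=N_*$. For larger $N$ we use induction and consider three cases.

- A valid acceptance costs at most $C_2/m$.
- A valid rejection gains $2/N^2$ in expectation. This cancels the term $1/(2(N/2)^2)$ in the bound for $N/2$.
- An invalid stage has probability at most $2m^{-2}$, and the total change in risk is always at most $1$.

This proves (10). Step 1 has expected ordinary excess risk at most $C\log k/m+1/(2N_0^2)$. Adding (10) at $N=N_0$ gives $\mathbb E\operatorname{Agn}_{\mathcal D}\le C\varepsilon$.

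**Swap-agnostic excess risk.** Split the advantage of a swap rule according to the final flag, and maximize the two parts separately. By Lemma 4.2(b) and (9), the flagged part has expectation at most

$$
\frac{CN_*\log k}m+\frac1{2N_*^2}\le\frac{CS}m.
$$

The unflagged part is zero if no test accepted. Let $\Delta_N$ be the screening error at stage $N$, with $\Delta_N=0$ if that stage is not run. After a valid acceptance, Lemma 5.4 bounds the unflagged part by $8e^4a+1/m+\sum_N\Delta_N$. Invalid stages add at most $2m^{-2}\log_2m$ in expectation.

It remains to bound the screening errors. We have $\Delta_N=0$ unless $N^3<km$. In that case $z=N/M$ is at most $2$, so $N/\beta_N\le3M\sqrt z$. Also $k/r_N\le km/N^3\le e^\tau/z^3$. Lemma 5.3 now gives

$$
\mathbb E\sum_N\Delta_N\le\frac{CM}m\sum_z\sqrt z\,\log\Big(1+\frac{e^\tau}{z^3}\Big)\le\frac{CM\tau}m.
$$

The last step holds because $\tau\ge1$ and the values $z\le2$ form a geometric sequence with ratio $2$. Altogether, $\mathbb E\operatorname{SwapAgn}_{\mathcal D}\le CS/m$. ∎

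### 5.4 Assembling the bound

*Proof of Theorem 3.1.* The lower bound is Theorem 3.2.

For the upper bound, apply Theorem 5.1 with $\varepsilon/C_0$ in place of $\varepsilon$. This does not decrease $M$, increases it by at most a factor $\sqrt{C_0}$, and does not increase $\tau$. So for large $C_0$,

$$
\sigma^*(m,k,\varepsilon)\le\frac Cm\big(M\tau+\sqrt k\,m^{1/4}\log^3m\big)\qquad\text{if }k\le\sqrt m\text{ and }M^3\ge\sqrt k\,m.\tag{11}
$$

Fix $\kappa\in(0,1/2)$. If $M^3<k^{1-\kappa}m$, then $M=\varepsilon^{-1/2}$ and $\tau\ge\kappa\log k$. In this case (4) gives $\sigma^*\le CM\tau/(\kappa m)$. The case includes every $k\ge m^{1/2+\kappa}$, because then $k^{1-\kappa}>\sqrt m$ while $M^3\le m^{3/2}$.

Suppose instead that $M^3\ge k^{1-\kappa}m$ and $k\le m^{1/2-\kappa}$. Then

$$
\frac M{\sqrt k\,m^{1/4}}\ge m^{1/12}k^{-(1+2\kappa)/6}\ge m^{\kappa^2/3}.
$$

So (11) is at most a $\kappa$-dependent constant times $M\tau/m$.

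Finally, we prove the bound that holds for all $k$. The case $k>m$ is covered by taking $\kappa=1/4$. If $k\le m$ and $M=\varepsilon^{-1/2}$, then (4) is at most $CM\log m/m$. If $M=(km)^{1/3}$, then $M\le\sqrt m$ forces $k\le\sqrt m$, and hence $\sqrt k\,m^{1/4}\le M$. In that case (11) gives the claim. ∎

## 6 Discussion and Open Problems

Our bounds leave a polylogarithmic gap near $k=\sqrt m$. Closing it would require a sharper treatment of whitening and testing. Our offline upper bound holds in expectation, and we have not determined the optimal dependence on a confidence parameter. Its correction step also uses the lower bound on curvature. It remains open whether the same frontier is attainable for every Lipschitz proper loss, or simultaneously for all convex Lipschitz proper losses.

Overall, the two benchmarks place opposite demands on the resolution of a predictor. Accuracy calls for fine predictions, and fine predictions give the swap comparator more information. Online, the comparator profits from the noise in every bucket. Offline, it profits only from real signal, and the learner can recover about a $1/k$ share of that signal to pay for coarser predictions. This share determines the rate $k^{1/3}m^{-2/3}$.
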